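\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}

\title{Inverting Attention without a Good Initial Point:\\ Optimal Regularization and Exact Data Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

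\begin{document}
\maketitle

\begin{abstract}
An attacker who knows the weights of an attention layer and sees its output may try to reconstruct the input $X \in \R^{d \times n}$. Deng, Song, Xie and Yang showed that Newton's method minimizes the reconstruction loss, provided that a ridge penalty of order $nd$ is added and the method starts very close to the minimizer. We remove the need for a good initial point and find the right order of the penalty. Under the same norm bounds, a penalty of order $n^{-2}$ suffices on every true output: a deterministic algorithm started at zero reaches the global minimizer in $O(\log(1/\epsilon))$ iterations. The exponent is optimal, since the problem is NP-hard with penalty $n^{-2-\eta}$ for every fixed rational $\eta>0$. Any penalty biases the answer, so we also give an algorithm that uses none and converges to the true input. It applies when the value matrix is invertible and $\theta\kappa(1+\log\kappa)$ is below an absolute constant, where $\theta$ measures the size of the logits and $\kappa$ their conditioning. This condition is optimal up to the logarithm.
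\end{abstract}

\section{Introduction}

Transformers \cite{vsp17} often process confidential text, and their intermediate activations are often stored or passed between parties. It therefore matters how much these activations reveal. The basic case is one attention layer.

\begin{definition}[Attention layer]\label{def:att}
Let $W,V\in\R^{d\times d}$ be the query-key matrix and the value matrix. For an input $X\in\R^{d\times n}$, whose columns are the tokens, let
\begin{align*}
P(X):=D(X)^{-1}\exp(X^\top WX), \qquad \Att(X):=\underbrace{P(X)}_{n\times n}\underbrace{X^\top}_{n\times d}\underbrace{V}_{d\times d},
\end{align*}
where $\exp$ acts entrywise and $D(X):=\diag(\exp(X^\top WX)\one_n)$.
\end{definition}

Deng, Song, Xie and Yang \cite{dsxy23} posed data recovery as the following optimization problem.

\begin{definition}[Regression model]\label{def:model}
Given $W$, $V$, an output $B\in\R^{n\times d}$ and a penalty $\gamma\ge0$, find a minimizer $X^*$ of
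\begin{align*}
L_\gamma(X):=\|\Att(X)-B\|_F^2+\gamma\|X\|_F^2
\end{align*}
over the ball $\K:=\{X:\|X\|_F\le R\}$.
\end{definition}

Their main theorem assumes that $\|W\|_F$, $\|V\|_F$, $\|X\|_F$ and the entries of $B$ are bounded by $R$. (We write the bound on $X$ as a constraint. This changes nothing when the unconstrained minimizer obeys it.) The theorem says that a randomized Newton method gets within $\epsilon$ of $X^*$ in logarithmically many iterations. It has two further requirements. The penalty $\gamma$ must be at least of order $ndR^8$. The initial point must lie within $O(l/(n^3d^3R^{10}))$ of $X^*$, where $l$ is the strong convexity parameter.

Both requirements are serious for an attacker, who has no such initial point and who wants the true input $X^\circ$. Indeed, suppose $B=\Att(X^\circ)$. Then $\gamma\|X^*\|_F^2\le L_\gamma(0)=\|B\|_F^2\le nR^2\|X^\circ\|_F^2$. For $\gamma\ge ndR^8$ this gives $\|X^*\|_F\le\|X^\circ\|_F/(\sqrt d R^3)$, so the penalty pulls $X^*$ close to zero. We therefore ask:
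\begin{center}
{\it With no initial guess, how small can the penalty be, and when can it be dropped?}
\end{center}

\subsection{Our Results}

Our first result works in the full setting of \cite{dsxy23}.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper:informal}
Let $\|W\|_F,\|V\|_F\le R$ and $\mu:=\min\{1,e^{2R^3}/n\}$. Suppose one of the following holds, where $C$ is an absolute constant:
\begin{itemize}
\item all entries of $B$ are bounded by $R$, and $\gamma\ge54\mu\sqrt{nd}\,R^7$;
\item $B=\Att(X^\circ)$ for some $X^\circ\in\K$, and $\gamma\ge C\mu^2R^{14}$.
\end{itemize}
Then $X^*$ is unique. A deterministic algorithm started at $X_0=0$ finds $\wt X$ with $\|\wt X-X^*\|_F\le\epsilon$ in $O(\log(R/\epsilon))$ iterations, each of polynomial cost.
\end{theorem}

For fixed $R$ and a true output, the penalty thus drops from order $nd$ to order $n^{-2}$. The same order suffices if $B$ carries noise of Frobenius norm $O(1/n)$. The exponent cannot be improved.

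\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower:informal}
Fix $R\ge1$ and a rational $\eta>0$. For $\gamma=n^{-2-\eta}$, it is NP-hard to find a minimizer to inverse polynomial accuracy, even when $B$ is a true output. If noise of norm $1/n$ is allowed, the problem is NP-hard for every $\gamma\in[0,n^{-2-\eta}]$.
\end{theorem}

Even a penalty of order $n^{-2}$ biases the minimizer. Our third result recovers $X^\circ$ itself. It uses three quantities from Definition~\ref{def:params}: the condition number $\kappa$ of the centered logit matrix, the largest leverage score $\ell$ of a token, and a logit scale $\theta\le2\ell\|X^{\circ\top}WX^\circ\|$.

\begin{theorem}[Informal version of Theorems~\ref{thm:exact} and~\ref{thm:collision}]\label{thm:exact:informal}
There is an absolute constant $c>0$ such that the following holds. Let $V$ be invertible, let $B=\Att(X^\circ)$, and suppose that $\theta\kappa(1+\log\kappa)\le c$. Then a deterministic algorithm with no penalty and no initial guess finds $\wt X$ with $\|\wt X-X^\circ\|_F\le\epsilon\|X^\circ\|_F$ in $O(\log(1/\epsilon))$ iterations.

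Conversely, there are pairs of distinct inputs with the same output for which $\theta\kappa=O(1)$ and $\kappa$ is arbitrarily large.
\end{theorem}

Here $W$ need not be symmetric, and $n$ may be smaller or larger than $d$. The condition forces attention to be close to uniform. Under the norm bounds of \cite{dsxy23} this is the typical situation for long inputs, because $\theta\le2\ell R^3$. For example, fix an invertible $W$, draw independent tokens from a fixed nonsingular Gaussian law, and rescale the input to lie in $\K$. With probability tending to one, $\kappa=O(1)$ and $\ell=O(\log n/n)$. So for every $R$ the theorem applies once $n$ is large.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:overview} explains the ideas behind the three results. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

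\section{Related Works}\label{sec:related}

\paragraph{Inverting attention.}
The closest work is \cite{dsxy23}, which follows the regularized Newton framework of \cite{lsz23}. We know of no later improvement of its theorem. The papers \cite{kpm21,zzz21} make residual attention blocks invertible by constraining their Lipschitz constants. That argument relies on a skip connection, which Definition~\ref{def:att} does not have. Nikolaou et al.\ \cite{nmc26} prove that decoder-only models are almost surely injective on prompts, and they recover a prompt from its hidden states. Their algorithm uses a finite vocabulary and a causal mask, whereas our tokens are arbitrary real vectors that all interact. Jiang and Haghtalab \cite{jh25} study when a preimage exists.

\paragraph{Hardness of optimizing over the input.}
Ataei \cite{a26} shows that it is NP-hard to maximize a linear function of the output of a head when two tokens vary in boxes. There the vertices of the boxes encode the combinatorial problem. Our feasible set is a Euclidean ball, and the instance is encoded in the observed output.

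\paragraph{Softmax attention and linear attention.}
It is known that softmax attention reduces to an affine map built from the token covariance, both for small logits and for Gaussian tokens \cite{cacp25,bb25}. We use the same approximation. What we add is a dimension-free bound on the Lipschitz constant of its error, in norms for which the inverse of the approximation is also controlled.

\paragraph{Matrix equations.}
Inverting linear attention leads to a cubic equation in a positive definite matrix. Such equations have been solved by contraction arguments on the positive definite cone \cite{ll06,dpd09}. Konda \cite{k26} uses an argument of this kind for the covariance map of attention layers, as a step toward identifying their weights. We claim no novelty for Lemma~\ref{lem:cubic}, and include its short proof for completeness.

\paragraph{Regularized Gauss--Newton methods.}
The iteration behind Theorem~\ref{thm:upper:informal} is standard for nonlinear inverse problems, and so is the type of one-step estimate in Lemma~\ref{lem:gn}; see \cite{b92,kns08}. Our contribution there is the curvature bound for attention and the matching lower bound.

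\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:notations} collects notation. Section~\ref{sub:params} introduces the parameters that appear in our theorems.

\subsection{Notations}\label{sub:notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The symbol $\circ$ is the entrywise product, $e_i$ is a standard basis vector, and $\softmax$ acts on each row. We set $\one:=\one_n$, $J:=\one\one^\top/n$ and $\Pi:=I-J$. Thus $X\Pi$ is $X$ with its mean token subtracted. The derivative of a map $f$ at $X$ is $\d f(X)$. Constants in $O(\cdot)$ are absolute, and those in $O_R(\cdot)$ depend only on $R$.

For Theorem~\ref{thm:exact} we count real arithmetic operations. We charge $O(1)$ for an exponential and $O(k^3)$ for a symmetric $k\times k$ eigendecomposition.

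\subsection{Parameters of the Problem}\label{sub:params}

\begin{assumption}[Bounded parameters]\label{ass:bounded}
We have $R\ge1$, $\|W\|\le R$ and $\|V\|\le R$. In this case we set
\begin{align*}
\mu:=\min\{1,e^{2R^3}/n\},\qquad \Lambda:=18\mu R^6,\qquad \nu:=\min_{X\in\K}\|\Att(X)-B\|_F.
\end{align*}
\end{assumption}

Exact recovery does not use this assumption. It uses the following quantities.

\begin{definition}[Conditioning and logit scale]\label{def:params}
Let $G:=X^\top WX$ and $k:=\rank(X\Pi)\ge1$. We call $X$ \emph{nondegenerate} if $\rank(\Pi G\Pi)=k$. Let $\ell$ be the largest diagonal entry of the orthogonal projector onto the row space of $X\Pi$. For nondegenerate $X$, define
\begin{align*}
\kappa:=\frac{\sigma_1(\Pi G\Pi)}{\sigma_k(\Pi G\Pi)},\qquad
\theta:=\ell\|\Pi G\Pi\|+\sqrt{\ell/n}\,\|JG\Pi\|,\qquad
\tau:=\theta\kappa(1+\log\kappa).
\end{align*}
\end{definition}

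Since $\ell\ge1/n$, we have $\theta\le2\ell\|G\|$. When $k=d$, nondegeneracy just says that $W$ is invertible.

\section{Recovering Data without a Good Initial Point}\label{sec:overview}

This section outlines the proofs. Sections~\ref{sub:ov1}, \ref{sub:ov2} and~\ref{sub:ov3} treat Theorems~\ref{thm:upper:informal}, \ref{thm:lower:informal} and~\ref{thm:exact:informal} in turn.

\subsection{Attention Has Curvature $O(1/n)$}\label{sub:ov1}

We differentiate $\Att$ along a direction, instead of bounding its Hessian entry by entry. Every term of the second derivative contains a softmax Jacobian, whose norm is at most the largest attention weight. On $\K$ that weight is at most $\mu$, so $\d\Att$ is $\Lambda$-Lipschitz. The Gauss--Newton iteration from zero then contracts as soon as $\gamma\ge3\Lambda\sqrt{\OPT}$, where $\OPT$ is the optimal value. For a true output $\OPT\le\gamma R^2$, so it is enough that $\gamma$ be of order $\Lambda^2R^2=O_R(n^{-2})$.

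\subsection{Smaller Penalties Are NP-Hard}\label{sub:ov2}

The difficulty in a reduction is that the solver chooses all the tokens, including the keys and values that should encode the instance. We use a property shared by all bounded inputs. If the queries have dimension $r$, the logits are small, and $r$ of the output coordinates vary in all directions, then the other output coordinates are nearly a quadratic function of these $r$. We fill $B$ with many copies of an interpolation set, which forces this function to be a quadratic map $g$ of our choice. One more row of $B$ then asks for a solution of $g(u)=h$.

\subsection{Exact Recovery through Linear Attention}\label{sub:ov3}

After removing $V$, we observe $Y=XP(X)^\top$. Split this as $\Phi(X)+\Psi(X)$, where $\Phi(X)=XJ+\Sigma W^\top X$ and $\Sigma$ is the covariance of the tokens. The map $\Phi$ is cubic, but it can be inverted globally: the covariance of $\Phi(X)$ is $\Sigma W^\top\Sigma W\Sigma$, and this determines $\Sigma$. We iterate
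\begin{align*}
X_{t+1}=\Phi^{-1}(Y-\Psi(X_t)).
\end{align*}
The main work is to show that this map contracts by a factor $O(\tau)$, with no dependence on $n$ or $d$. We control the derivative of $\Phi^{-1}$ through a Lyapunov equation. We control $\Psi$ in the Schur multiplier norm on a complex ball, and then apply Cauchy's estimate.

\section{Conclusion and Future Discussion}\label{sec:conclusion}

Regularized attention inversion needs no initial guess. For fixed norm bounds, its complexity changes from polynomial to NP-hard at $\gamma=n^{-2+o(1)}$. For well-conditioned inputs with small logits, the true data can be recovered with no penalty at all.

Several questions remain. Our hardness result on true outputs concerns the regularized minimizer, and we do not know whether finding an exact preimage is hard. There is a factor $\log\kappa$ between the two halves of Theorem~\ref{thm:exact:informal}. Like the formal theorem of \cite{dsxy23}, our results concern one layer with one head. Exact recovery under strongly nonuniform attention is not covered.

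\appendix

\paragraph{Roadmap.}
Section~\ref{sec:curv} bounds the curvature of attention, and Section~\ref{sec:gn} analyzes the Gauss--Newton step. Section~\ref{sec:hard} builds the hard instances. Section~\ref{sec:linear} inverts linear attention, and Section~\ref{sec:rem} bounds the softmax remainder. Section~\ref{sec:final} states and proves the formal theorems.

\section{Curvature of Attention}\label{sec:curv}

We first treat one row of the softmax and then the whole layer.

\begin{lemma}[One softmax row]\label{lem:softmax}
Let $g$ be a smooth curve in $\R^n$ and $p:=\softmax(g)$. Then
\begin{itemize}
\item {\bf Part 1.} $\|p'\|\le\|p\|_\infty\|g'\|$.
\item {\bf Part 2.} $\|p''\|\le\|p\|_\infty(\|g''\|+3\|g'\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A:=\diag(p)-pp^\top$. Then $0\preceq A\preceq\|p\|_\infty I$ and $A\one=0$. Part 1 follows from $p'=Ag'$.

For Part 2, let $u:=g'-\langle p,g'\rangle\one$, so that $p'=p\circ u$ and $\langle p',g'\rangle=\langle p,u\circ u\rangle$. Then
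\begin{align*}
p''=Ag''+A(u\circ u)=A\big(g''+g'\circ g'-2\langle p,g'\rangle g'\big),
\end{align*}
where the first step is the product rule and the second uses $A\one=0$. Finally, $\|g'\circ g'\|\le\|g'\|^2$ and $|\langle p,g'\rangle|\le\|g'\|$.
\end{proof}

\begin{lemma}[Lipschitz Jacobian]\label{lem:curv}
Under Assumption~\ref{ass:bounded}, for all $X,Y\in\K$,
\begin{align*}
\|\d\Att(X)-\d\Att(Y)\|\le\Lambda\|X-Y\|_F,
\end{align*}
where the operator norm is taken with respect to Frobenius norms.
\end{lemma}
\begin{proof}
On $\K$ the entries of $G=X^\top WX$ lie in $[-R^3,R^3]$, so the entries of $P$ are at most $\mu$. Differentiate along a direction $H$ with $\|H\|_F=1$. We have $\|G'\|_F\le2R^2$ and $\|G''\|_F\le2R$. Applying Lemma~\ref{lem:softmax} to each row gives
\begin{align*}
\|P'\|_F\le2\mu R^2,\qquad \|P''\|_F\le\mu(\|G''\|_F+3\|G'\|_F^2)\le14\mu R^4.
\end{align*}
Hence
\begin{align*}
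\|\Att''\|_F=\|P''X^\top V+2P'H^\top V\|_F\le14\mu R^6+4\mu R^3\le\Lambda.
\end{align*}
So for each $E$ with $\|E\|_F=1$, the Hessian of $\langle E,\Att(\cdot)\rangle$ has norm at most $\Lambda$ on $\K$. Integrating along the segment from $X$ to $Y$ finishes the proof.
\end{proof}

\section{The Gauss--Newton Step}\label{sec:gn}

In this section $c(X):=\Att(X)-B$ and $\OPT:=\min_{\K}L_\gamma$.

\begin{definition}[Gauss--Newton step]\label{def:gn}
For $X\in\K$ and $\gamma>0$, let
\begin{align*}
X^+:=\arg\min_{Y\in\K}\ \|c(X)+\d c(X)[Y-X]\|_F^2+\gamma\|Y\|_F^2.
\end{align*}
\end{definition}

\begin{lemma}[Contraction]\label{lem:gn}
Suppose that
\begin{itemize}
\item Assumption~\ref{ass:bounded} holds, $\gamma>0$ and $\gamma\ge3\Lambda\sqrt{\OPT}$;
\item $X^*$ is any minimizer of $L_\gamma$ over $\K$, and $r_0:=\sqrt\gamma/(3\Lambda)$.
\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} $\|X^*\|_F\le r_0$.
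\item {\bf Part 2.} If $X\in\K$ and $\|X-X^*\|_F\le r_0$, then $\|X^+-X^*\|_F\le\frac12\|X-X^*\|_F$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} This follows from $\gamma\|X^*\|_F^2\le\OPT\le\gamma^2/(3\Lambda)^2$.

{\bf Proof of Part 2.} Write $E:=X-X^*$, $E^+:=X^+-X^*$, $A:=\d c(X)$, $A_*:=\d c(X^*)$ and $c_*:=c(X^*)$. Let $\xi:=c(X)-AE-c_*$. By Lemma~\ref{lem:curv}, $\|\xi\|_F\le\Lambda\|E\|_F^2/2$. The linearized residual at $X^+$ is $c_*+\xi+AE^+$. First-order optimality of $X^+$ and of $X^*$ on the convex set $\K$ gives
\begin{align*}
\langle c_*+\xi+AE^+,AE^+\rangle+\gamma\langle X^+,E^+\rangle\ \le\ 0\ \le\ \langle c_*,A_*E^+\rangle+\gamma\langle X^*,E^+\rangle.
\end{align*}
Therefore
\begin{align*}
\gamma\|E^+\|_F^2
\le&~-\|AE^+\|_F^2-\langle\xi,AE^+\rangle-\langle c_*,(A-A_*)E^+\rangle\\
\le&~\|\xi\|_F^2/4+\Lambda\|c_*\|_F\|E\|_F\|E^+\|_F,
\end{align*}
where the first step subtracts the two inequalities, and the second completes the square and uses Lemma~\ref{lem:curv}. For $a,b\ge0$, the inequality $x^2\le a^2+bx$ implies $x\le a+b$. So
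\begin{align*}
\|E^+\|_F\le\Big(\frac{\Lambda\|E\|_F}{4\sqrt\gamma}+\frac{\Lambda\|c_*\|_F}{\gamma}\Big)\|E\|_F\le\Big(\frac1{12}+\frac13\Big)\|E\|_F,
\end{align*}
where the last step uses $\|E\|_F\le r_0$ and $\|c_*\|_F\le\sqrt{\OPT}$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

Section~\ref{sub:constr} gives the construction, at a scale that is convenient for the analysis. Sections~\ref{sub:complete} and~\ref{sub:sound} prove completeness and soundness. Section~\ref{sub:real} shows that the target is a true output. We rescale to meet the norm bounds in Section~\ref{sec:final}.

\subsection{Construction}\label{sub:constr}

In \textsc{Positive 1-in-3 SAT} we are given triples of distinct Boolean variables. We must decide whether some assignment makes exactly one variable true in each triple. This problem is NP-complete \cite{s78}; see also \cite[Problem LO4]{gj79}.

Number the variables $1,\dots,r-1$. Define $w_1,\dots,w_m\in\{0,1\}^r$ as follows. The first $r$ vectors are $e_1,\dots,e_r$, and each triple $\{i,j,k\}$ adds the vector $e_i+e_j+e_k+e_r$. Let
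\begin{align*}
g(u):=(\langle w_l,u\rangle^2)_{l=1}^m,\qquad h:=(\one_r,0)\in\R^m.
\end{align*}

\begin{fact}\label{fac:sat}
If the formula is satisfiable, then $g(u)=h$ for some $u\in\{\pm1\}^r$. If $\|g(u)-h\|_\infty<1/4$ for some $u\in\R^r$, then the formula is satisfiable.
\end{fact}
\begin{proof}
For the first claim, encode true by $+1$ and false by $-1$, and set $u_r=1$. For the second, let $\bar u$ be the sign vector of $u$. Then $\|u-\bar u\|_\infty<1/4$. For $l>r$, the even integer $\langle w_l,\bar u\rangle$ has absolute value below $1/2+1$, so it is zero. Hence $\bar u_r\bar u$ encodes a satisfying assignment.
\end{proof}

We choose three parameters, in this order:
\begin{itemize}
\item $N:=Cr^7$, for a large absolute integer $C$;
\item $\zeta$, the reciprocal of a sufficiently large integer that is polynomial in $m$, and with it $t:=\zeta^{10}$;
\item $n$, a sufficiently large integer that is polynomial in $m$ and $1/\zeta$.
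\end{itemize}
In this section and in the proof of Theorem~\ref{thm:lower}, $\poly$ denotes a quantity bounded by a fixed polynomial in $m$. It may depend on $R$, but not on $\zeta$ or $n$.

Let $\mathcal S:=\{0\}\cup\{\pm e_i\}\cup\{e_i+e_j:i<j\}\subset\R^r$. Each position $i$ receives a target $(\wh a_i,\wh b_i)\in\R^r\times\R^m$:
\begin{itemize}
\item There are $2m+1$ \emph{key} positions, labelled $\pm w_1,\dots,\pm w_m$ and $0$.
\item There are $N$ groups of \emph{probe} positions. Each group has one position labelled $p$ for every $p\in\mathcal S$.
\item A key or probe position with label $p$ has target $(p,g(p))$.
\item One \emph{special} position has target $(0,h)$.
\end{itemize}
These $n_0=\poly$ positions are \emph{active}. All other positions have target $(0,0)$.

A token has five blocks, $x=(s,v,v',q,k)\in\R^r\times\R^r\times\R^m\times\R^{n_0}\times\R^{n_0}$. With $K:=100m$, define the weights by
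\begin{align*}
x_i^\top W_0x_j=t\langle s_i,s_j\rangle+t^2\zeta\langle q_i,k_j\rangle,\qquad
V_0:=\diag\Big(0,\ \frac nt I_r,\ \frac{Kn}{t^2}I_m,\ 0,\ 0\Big).
\end{align*}
Row $i$ of the output is then $(0,a_i,Kb_i,0,0)$, where
\begin{align*}
a_i:=\frac nt\sum_jP_{ij}v_j,\qquad b_i:=\frac n{t^2}\sum_jP_{ij}v_j'.
\end{align*}
Let $B_0$ have rows $(0,\wh a_i,K\wh b_i,0,0)$. The unregularized loss of $(W_0,V_0,B_0)$ is
\begin{align*}
\cost(X):=\sum_{i=1}^n\big(\|a_i-\wh a_i\|^2+K^2\|b_i-\wh b_i\|^2\big).
\end{align*}
Finally, let $\rho_0:=6mn_0$ and $\rho:=2rR\rho_0$. Both are $\poly$.

\subsection{Completeness}\label{sub:complete}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then some $X$ has $\|X\|_F\le\rho_0$ and $\cost(X)\le2r$.
\end{lemma}
\begin{proof}
Take $u$ from Fact~\ref{fac:sat}. Set $s=u$ at the special position, and let $s$ be the label at every key and probe position. At the key position $\pm w_l$ set $v'=e_l$, and also set $v=\pm e_l/2$ if $l\le r$. At the key position $0$ set $v'=-2\cdot\one_m$. All other blocks and all inactive tokens are zero. Each token has squared norm at most $6m$, so $\|X\|_F\le\rho_0$.

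The softmax denominator of row $i$ is $D_i=n+O(t\poly)$, and
\begin{align*}
a_i=\frac n{D_i}\cdot\frac{\sinh(ts_i)}t,\qquad
b_i=\frac n{D_i}\cdot\Big(\frac{2\cosh(t\langle w_l,s_i\rangle)-2}{t^2}\Big)_{l=1}^m,
\end{align*}
with $\sinh$ applied entrywise. At inactive positions both vectors are exactly zero. At active positions $(a_i,b_i)=(s_i,g(s_i))+O(t\poly)$. Since $g(u)=h$, we get $\cost(X)\le\|u\|^2+t\poly\le2r$.
\end{proof}

\subsection{Soundness}\label{sub:sound}

\begin{lemma}[The outputs lie near a quadratic graph]\label{lem:graph}
Suppose that
\begin{itemize}
\item $\|X\|_F\le\rho$, and $q_i=0$ for all $i$;
\item for each $p\in\{0,e_1,\dots,e_r\}$, some position $i(p)$ has $\|a_{i(p)}-p\|\le1/(8\sqrt r)$.
\end{itemize}
Then there is a polynomial map $f:\R^r\to\R^m$ of degree at most two with $\|b_i-f(a_i)\|\le t\poly$ for all $i$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
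\psi(z):=n\cdot\frac{\sum_je^{\langle z,s_j\rangle}(v_j,v'_j)}{\sum_je^{\langle z,s_j\rangle}},\qquad\text{so that}\qquad(ta_i,t^2b_i)=\psi(ts_i).
\end{align*}
For $\|z\|\le1/\rho$, the normalized weights in this average are at most $e^2/n$. Let $x$ be a token drawn with these weights. A partial derivative of order $j\in\{1,2,3\}$ of a coordinate of $\psi$ is $n$ times a joint cumulant of $j+1$ coordinates of $x$. By H\"older's inequality its size is
\begin{align*}
O\big(n\,\mathbb E\|x\|^{j+1}\big)\le O\Big(\sum_i\|x_i\|^{j+1}\Big)\le O(\rho^{j+1}).
\end{align*}
This bound does not depend on $n$. Taylor's theorem now gives
\begin{align}
a_i=&~\bar a+As_i+tQ(s_i)+O(t^2\poly),\label{eq:a}\\
b_i=&~\bar b+t^{-1}A's_i+Q'(s_i)+O(t\poly).\label{eq:b}
\end{align}
Here $\bar a$ and $\bar b$ do not depend on $i$. The maps $A,A'$ are linear, the maps $Q,Q'$ are quadratic, and all four have coefficients bounded by $\poly$.

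Let $T\in\R^{r\times r}$ have columns $s_{i(e_j)}-s_{i(0)}$. By Eq.~\eqref{eq:a}, each column of $AT-I$ has norm at most $1/(4\sqrt r)+t\poly$. So $\|AT-I\|\le1/2$, the square matrix $A$ is invertible, and $\|A^{-1}\|\le2\|T\|\le\poly$.

Put $y_i:=A^{-1}(a_i-\bar a)$. Eq.~\eqref{eq:a} gives first $y_i=s_i+O(t\poly)$, and then
\begin{align*}
s_i=y_i-tA^{-1}Q(y_i)+O(t^2\poly).
\end{align*}
Substituting this in Eq.~\eqref{eq:b} yields
\begin{align*}
b_i=\bar b+t^{-1}A'y_i-A'A^{-1}Q(y_i)+Q'(y_i)+O(t\poly).
\end{align*}
Since $y_i$ is an affine function of $a_i$, this defines $f$.
\end{proof}

\begin{lemma}\label{lem:sound}
If some $X$ has $\|X\|_F\le\rho$ and $\cost(X)\le4r$, then the formula is satisfiable.
\end{lemma}
\begin{proof}
First shrink all the blocks $q_i$ linearly to zero. The logits stay in $[-1,1]$, and they move by at most $t^2\zeta\rho^2$ in Frobenius norm. By Part 1 of Lemma~\ref{lem:softmax}, the output moves by at most $(e^2/n)\cdot t^2\zeta\rho^2\cdot\rho\|V_0\|=\zeta\poly$. So we may assume that all $q_i=0$ and $\cost(X)\le5r$.

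Some group of probes contributes at most $\delta^2:=5r/N$ to the cost. Write $(a_p,b_p)$ for the outputs of this group. Then $\|a_p-p\|\le\delta$ and $\|b_p-g(p)\|\le\delta$ for all $p\in\mathcal S$, so Lemma~\ref{lem:graph} applies. Let $\phi$ be any coordinate of $f-g$, and let $|\phi|$ be the largest absolute value of its coefficients. Since $\|w_l\|\le2$ and $\|p\|\le2$, we have $|\phi(a_p)|\le O(\delta)+t\poly$.

The coefficients of $\phi$ are
\begin{align*}
\phi(0),\quad\frac{\phi(e_i)-\phi(-e_i)}2,\quad\frac{\phi(e_i)+\phi(-e_i)}2-\phi(0),\quad\phi(e_i+e_j)-\phi(e_i)-\phi(e_j)+\phi(0).
\end{align*}
Hence
\begin{align*}
|\phi|\le4\max_{p\in\mathcal S}|\phi(p)|\le4\max_{p\in\mathcal S}|\phi(a_p)|+O(r^2\delta)|\phi|,
\end{align*}
where the second step holds because each of the $O(r^2)$ monomials changes by $O(\delta)$ between $p$ and $a_p$. By the choice of $N$ the last term can be absorbed, so $|\phi|\le O(\delta)+t\poly$.

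The output $(a,b)$ at the special position satisfies $\|a\|\le\sqrt{5r}$ and $\|b-h\|\le\sqrt{5r}/K<0.1$. Therefore
\begin{align*}
\|g(a)-h\|_\infty\le&~\|g(a)-f(a)\|_\infty+\|f(a)-b\|+\|b-h\|\\
\le&~O(r^3\delta)+t\poly+0.1<1/4,
\end{align*}
where the last step uses the choices of $N$ and $\zeta$. Now apply Fact~\ref{fac:sat}.
\end{proof}

\subsection{The Target Is a True Output}\label{sub:real}

The blocks $q$ and $k$ have almost no effect inside the ball of radius $\rho$. At a larger radius they can produce the target exactly.

\begin{lemma}\label{lem:real}
For every formula, some $X$ has $\cost(X)=0$ and $\|X\|_F\le\zeta^{-4}\poly$.
\end{lemma}
\begin{proof}
Number the active positions $1,\dots,n_0$. At active position $i$ set $q=\zeta^{-4}e_i$. Assign to it two inactive positions of its own, and at these set
\begin{align*}
(v,v',k)=\pm(\alpha t\,\wh a_i,\ \alpha t^2\,\wh b_i,\ \zeta^{-4}e_i),\qquad
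\alpha:=\frac{n-2+2\cosh(\zeta^{13})}{2n\sinh(\zeta^{13})}\le\zeta^{-13}.
\end{align*}
All other blocks and tokens are zero. Active position $i$ has logits $\pm\zeta^{13}$ on its own pair and $0$ elsewhere. By the choice of $\alpha$, its output is $(\wh a_i,\wh b_i)$. An inactive position attends uniformly, and the values sum to zero, so its output is zero. The norm bound follows from $\alpha t\le\zeta^{-3}$.
\end{proof}

\section{Inverting Linear Attention}\label{sec:linear}

Section~\ref{sub:coord} sets up coordinates. Section~\ref{sub:cubic} solves the covariance equation and states the algorithm. Section~\ref{sub:stab} proves that the inverse is stable. The local notation of Section~\ref{sec:hard} is no longer in force.

\subsection{Definitions}\label{sub:coord}

Parametrize the affine hull of the true tokens by $x=o+Uz$, where $U\in\R^{d\times k}$ has rank $k$. Let $M:=U^\top W^\top U$ and $\beta:=U^\top W^\top o$. Then $x_i^\top Wx_j$ equals $\langle Mz_i+\beta,z_j\rangle$ plus a term that does not depend on $j$.

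\begin{definition}[Linear attention and remainder]\label{def:phi}
For $Z\in\R^{k\times n}$, let $\Sigma(Z):=Z\Pi Z^\top/n$ and
\begin{align*}
F(Z):=&~Z\cdot\softmax\big((MZ+\beta\one^\top)^\top Z\big)^\top,\\
\Phi(Z):=&~ZJ+\Sigma(Z)(MZ+\beta\one^\top),\\
\Psi(Z):=&~F(Z)-\Phi(Z).
\end{align*}
\end{definition}

If $X=o\one^\top+UZ$, then $XP(X)^\top=o\one^\top+UF(Z)$.

For the analysis we use \emph{whitened coordinates}. In these, the true input $Z^\circ$ satisfies $Z^\circ\one=0$ and $\Sigma(Z^\circ)=I$. Let $r$ be the largest column norm of $Z^\circ$, so that $r=\sqrt{n\ell}\ge1$. We have $\Pi G\Pi=Z^{\circ\top}M^\top Z^\circ$ and $JG\Pi=\one\beta^\top Z^\circ$. So for a nondegenerate input $M$ is invertible, and
\begin{align}\label{eq:theta}
\kappa=\|M\|/\sigma,\qquad\theta=r^2\|M\|+r\|\beta\|,\qquad\text{where }\sigma:=\sigma_k(M).
\end{align}

\begin{definition}[Norms]\label{def:norms}
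Let $\lambda:=1+\log\kappa$. For a real or complex $k\times n$ matrix $H$, define seminorms for its centered part and its mean,
\begin{align*}
|H|_c:=\max\Big\{\frac{\|H\Pi\|}{\sqrt n},\ \max_i\frac{\|H\Pi e_i\|}r\Big\},\qquad|H|_m:=\frac{\|H\one\|}n.
\end{align*}
Define the input and output norms
\begin{align*}
\|H\|_{\rm in}:=\max\{|H|_c,|H|_m\},\qquad\|H\|_{\rm out}:=\frac\lambda\sigma|H|_c+|H|_m.
\end{align*}
\end{definition}

Note that $\|Z^\circ\|_{\rm in}=1$, and that $|AH|_c\le\|A\|\,|H|_c$ for every $k\times k$ matrix $A$.

\subsection{The Covariance Equation}\label{sub:cubic}

\begin{fact}[\cite{t63}, {\cite[Chapter 4]{b07}}]\label{fac:mean}
On positive definite matrices:
\begin{itemize}
\item The Thompson distance $d_T(A,A'):=\min\{s\ge0:e^{-s}A\preceq A'\preceq e^sA\}$ is a complete metric. Inversion and congruence preserve it.
\item The geometric mean $A\#\Gamma:=A^{1/2}(A^{-1/2}\Gamma A^{-1/2})^{1/2}A^{1/2}$ is the unique positive definite solution $S$ of $SA^{-1}S=\Gamma$. It is monotone in each argument, and $(aA)\#(b\Gamma)=\sqrt{ab}\,(A\#\Gamma)$.
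\end{itemize}
Consequently $d_T(A\#\Gamma,A'\#\Gamma')\le\frac12d_T(A,A')+\frac12d_T(\Gamma,\Gamma')$.
\end{fact}

\begin{lemma}[compare \cite{ll06,dpd09,k26}]\label{lem:cubic}
Let $M$ be invertible and $\Gamma\succ0$. Then
\begin{itemize}
\item {\bf Part 1.} The equation $\Sigma M\Sigma M^\top\Sigma=\Gamma$ has a unique solution $\Sigma_\Gamma\succ0$. It is the fixed point of $\Sigma\mapsto(M\Sigma M^\top)^{-1}\#\Gamma$, which is a $\frac12$-contraction for $d_T$.
\item {\bf Part 2.} $d_T(\Sigma_\Gamma,\Sigma_{\Gamma'})\le d_T(\Gamma,\Gamma')$.
\item {\bf Part 3.} The map $Z\mapsto\Sigma(Z)MZ$ is a bijection of $\{Z:Z\one=0,\ \rank Z=k\}$ onto itself. Its inverse sends $Y$ to $(\Sigma_\Gamma M)^{-1}Y$, where $\Gamma=\Sigma(Y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1 follows from Fact~\ref{fac:mean} and Banach's fixed point theorem. Part 2 follows from $d_T(\Sigma_\Gamma,\Sigma_{\Gamma'})\le\frac12d_T(\Sigma_\Gamma,\Sigma_{\Gamma'})+\frac12d_T(\Gamma,\Gamma')$.

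For Part 3, if $Y=\Sigma(Z)MZ$, then $\Sigma(Z)$ solves the equation with $\Gamma=\Sigma(Y)$, so $Z$ is as claimed. Conversely, the covariance of $(\Sigma_\Gamma M)^{-1}Y$ is $(\Sigma_\Gamma M)^{-1}\Gamma(\Sigma_\Gamma M)^{-\top}=\Sigma_\Gamma$.
\end{proof}

\begin{definition}[Recovery algorithm]\label{def:alg}
The input is $W$, $V$, $B$, a number of rounds $T\ge1$ and a tolerance $\delta>0$.
\begin{enumerate}
\item Compute $V^{-\top}B^\top$. Choose $o$ and an orthonormal $U$ that parametrize the affine hull of its columns, and write $V^{-\top}B^\top=o\one^\top+UY$. Compute $M$ and $\beta$, and set $Y_1:=Y$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\Gamma:=\Sigma(Y_t)$. Run the contraction of Lemma~\ref{lem:cubic} from $I$ until two successive iterates are within distance $\delta$. The last iterate $\wt\Sigma$ then satisfies $d_T(\wt\Sigma,\Sigma_\Gamma)\le\delta$.
\item Solve the linear system $Z_tJ+\wt\Sigma(MZ_t+\beta\one^\top)=Y_t$ for $Z_t$.
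\item Set $Y_{t+1}:=Y-\Psi(Z_t)$.
\end{enumerate}
\item Return $X_T:=o\one^\top+UZ_T$.
\end{enumerate}
\end{definition}

The algorithm does not know the whitened coordinates, but we may analyze it in them. To see this, consider a change of coordinates $z=Az'+a$. It replaces $(M,\beta)$ by $(A^\top MA,\,A^\top(Ma+\beta))$. The columns of $F(Z)$, $\Phi(Z)$ and $Y_t$ transform like tokens. The matrices $\Gamma$, $\Sigma_\Gamma$ and $\wt\Sigma$ transform by the congruence $S\mapsto A^{-1}SA^{-\top}$. So the guarantee in (a) and the equations in (b) and (c) hold in every coordinate system.

\subsection{Stability of the Inverse}\label{sub:stab}

\begin{lemma}\label{lem:inverse}
There are absolute constants $c_1,C_1>0$ with the following property. Suppose that
\begin{itemize}
\item we work in whitened coordinates, $M$ is invertible and $\theta\le1/8$;
\item $\|Y-\Phi(Z^\circ)\|_{\rm out}\le c_1$, and $\Gamma:=\Sigma(Y)$.
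\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} We have $\Gamma\succ0$, there is a unique $Z$ with $\Phi(Z)=Y$, and $\frac12I\preceq\Sigma(Z)=\Sigma_\Gamma\preceq2I$.
\item {\bf Part 2.} $\|Z-Z^\circ\|_{\rm in}\le C_1\|Y-\Phi(Z^\circ)\|_{\rm out}\le1/2$.
\item {\bf Part 3.} If $d_T(\wt\Sigma,\Sigma_\Gamma)\le\delta\le1/2$, then $\wt ZJ+\wt\Sigma(M\wt Z+\beta\one^\top)=Y$ has a unique solution, and $\|\wt Z-Z\|_{\rm in}=O(\kappa\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $Z_c:=Z\Pi$, $\bar z:=Z\one/n$ and $\Sigma:=\Sigma(Z)$, and define $Y_c$ and $\bar y$ in the same way. The equation $\Phi(Z)=Y$ splits into
\begin{align}\label{eq:split}
\Sigma MZ_c=Y_c,\qquad(I+\Sigma M)\bar z=\bar y-\Sigma\beta.
\end{align}

{\bf Proof of Part 1.} Take $c_1\le1/4$. We have $\|Y_c-MZ^\circ\|\le c_1\sigma\sqrt n$. Also, $\|w^\top MZ^\circ\|=\sqrt n\|M^\top w\|\ge\sigma\sqrt n\|w\|$ for every $w$. Hence
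\begin{align*}
(1-c_1)^2MM^\top\preceq\Gamma\preceq(1+c_1)^2MM^\top.
\end{align*}
Since $\Sigma_{MM^\top}=I$, Lemma~\ref{lem:cubic} determines $Z_c$ and gives $\frac12I\preceq\Sigma\preceq2I$. By Eq.~\eqref{eq:theta}, $\|\Sigma M\|\le2\theta\le1/4$. So the second equation determines $\bar z$.

{\bf Proof of Part 2.} We bound the inverse of $\d\Phi(Z)$. Let $\dot Z$ be any direction, and let $\dot Y$ and $\dot\Sigma$ be the corresponding derivatives of $\Phi$ and $\Sigma$. Put
\begin{align*}
\wh Z:=\Sigma^{-1/2}Z_c,\quad H:=\Sigma^{-1/2}\dot Z_c,\quad E:=\Sigma^{-1/2}\dot Y_c,\quad
\wh M:=\Sigma^{1/2}M\Sigma^{1/2},\quad S:=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}.
\end{align*}
Then $\wh Z\wh Z^\top=nI$, $\wh\sigma:=\sigma_k(\wh M)\ge\sigma/2$ and $\|\wh M\|\le2\|M\|$. Differentiating the first equation in \eqref{eq:split} gives $E=S\wh M\wh Z+\wh MH$, that is,
\begin{align}\label{eq:H}
H=\wh M^{-1}E-L\wh Z,\qquad\text{where }L:=\wh M^{-1}S\wh M.
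\end{align}
Substitute this in $S=(H\wh Z^\top+\wh ZH^\top)/n$. We obtain $S=\Omega-\Delta$, where
\begin{align*}
\Delta:=L+L^\top,\qquad\Omega:=(\wh M^{-1}E\wh Z^\top+\wh ZE^\top\wh M^{-\top})/n,\qquad\|\Omega\|=O(|\dot Y|_c/\sigma).
\end{align*}

Let $Q:=\wh M\wh M^\top$. The definition of $\Delta$ gives the Lyapunov equation $QS+SQ=\wh M\Delta\wh M^\top$. Therefore
\begin{align}\label{eq:lyap}
S=\int_0^\infty e^{-sQ}\wh M\Delta\wh M^\top e^{-sQ}\,\d s.
\end{align}
The right side is monotone in $\Delta$, and it equals $I/2$ when $\Delta=I$. So $\|S\|\le\|\Delta\|/2$, which is the inequality of Corach, Porta and Recht \cite{cpr90}. Together with $S=\Omega-\Delta$, this yields $\|\Delta\|\le2\|\Omega\|$ and $\|S\|\le\|\Omega\|$.

Next let $Q':=\wh M^\top\wh M$. Conjugating Eq.~\eqref{eq:lyap} by $\wh M$ gives $L=\int_0^\infty e^{-sQ'}\Delta\,Q'e^{-sQ'}\,\d s$. Hence
\begin{align*}
\|L\|\le&~\|\Delta\|\int_0^\infty e^{-s\wh\sigma^2}\min\{\|\wh M\|^2,1/s\}\,\d s\\
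\le&~\|\Delta\|\big(2+2\log(\|\wh M\|/\wh\sigma)\big)\\
=&~O(\lambda|\dot Y|_c/\sigma),
\end{align*}
where the first step uses $xe^{-sx}\le\min\{x,1/s\}$, the second splits the integral at $\|\wh M\|^{-2}$ and $\wh\sigma^{-2}$, and the third uses $\|\wh M\|/\wh\sigma\le4\kappa$. By Eq.~\eqref{eq:H},
\begin{align*}
|\dot Z|_c\le O(\lambda/\sigma)\,(1+|Z|_c)\,|\dot Y|_c.
\end{align*}
Differentiating the second equation in \eqref{eq:split}, and using $\|\dot\Sigma\|\le2\|S\|$, gives
\begin{align*}
|\dot Z|_m\le2|\dot Y|_m+O(|\dot Y|_c/\sigma)\,\|M\bar z+\beta\|.
\end{align*}

In particular $\d\Phi(Z)$ is injective. By Part 1 and the inverse function theorem, $Z$ depends smoothly on $Y$ throughout the ball $\|Y-\Phi(Z^\circ)\|_{\rm out}\le1/4$. When $\|Z\|_{\rm in}\le2$ we have $\|M\bar z+\beta\|\le3\theta$, and the last two displays give $\|\dot Z\|_{\rm in}\le C_1\|\dot Y\|_{\rm out}$ for an absolute $C_1$.

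Set $c_1:=\min\{1/4,1/(2C_1)\}$, and move along the segment from $\Phi(Z^\circ)$ to $Y$. The preimage starts at norm $1$, and it travels at most $C_1c_1\le1/2$ while its norm is at most $2$. So its norm never reaches $2$. Integrating the derivative bound proves Part 2.

{\bf Proof of Part 3.} We have $\|\wt\Sigma-\Sigma\|=O(\delta)$, $\|\wt\Sigma^{-1}\Sigma-I\|=O(\delta)$ and $\|\wt\Sigma M\|\le4\theta\le1/2$. So the system \eqref{eq:split} with $\wt\Sigma$ in place of $\Sigma$ has a unique solution $\wt Z$. Subtracting the two systems gives
\begin{align*}
\wt Z_c-Z_c=M^{-1}(\wt\Sigma^{-1}\Sigma-I)MZ_c,\qquad
(I+\wt\Sigma M)(\wt Z-Z)\one/n=(\Sigma-\wt\Sigma)(M\bar z+\beta).
\end{align*}
Since $\|Z\|_{\rm in}\le2$, we get $|\wt Z-Z|_c=O(\kappa\delta)$ and $|\wt Z-Z|_m=O(\delta)$.
\end{proof}

\section{Lipschitz Bound for the Softmax Remainder}\label{sec:rem}

Section~\ref{sub:schur} recalls Schur multipliers, and Section~\ref{sub:rem} uses them to bound $\Psi$. Matrices in this section may be complex. Transposes involve no conjugation.

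\subsection{Facts and Tools}\label{sub:schur}

\begin{fact}[Schur multipliers, see {\cite[Chapter 3]{b07}}]\label{fac:schur}
For an $n\times n$ matrix $A$, let $\|A\|_s:=\sup_{\|H\|\le1}\|A\circ H\|$. Then
\begin{itemize}
\item $\|A\circ A'\|_s\le\|A\|_s\|A'\|_s$ and $\|\one\one^\top\|_s=1$;
\item if $A_{ij}=u_i^\top v_j$, then $\|A\|_s\le\max_i\|u_i\|\cdot\max_j\|v_j\|$;
\item $\|AJ\|_s\le\max_{i,j}|A_{ij}|\le\|A\|_s$.
\end{itemize}
\end{fact}

The bound on $\|AJ\|_s$ holds because the entrywise product with $AJ$ scales each row by a row mean of $A$.

\begin{lemma}\label{lem:S}
Let $S(A):=n\softmax(A)$. On the set $\|A\|_s<1/4$, the map $S$ is holomorphic and
\begin{align*}
\|S(A)-\one\one^\top\|_s=O(\|A\|_s),\qquad\d S(A)[H]=S(A)\circ\big(H-(S(A)\circ H)J\big).
\end{align*}
\end{lemma}
\begin{proof}
With the product $\circ$ and the norm $\|\cdot\|_s$, the matrices form a Banach algebra with unit $\one\one^\top$. By the exponential series and Fact~\ref{fac:schur}, both $\exp(A)$ and $\exp(A)J$ are within $e^{\|A\|_s}-1<1/2$ of the unit. The matrix $S(A)$ is their quotient in this algebra, so the Neumann series gives the bound. The formula for $\d S$ is the usual derivative of the softmax.
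\end{proof}

\subsection{Bounds for the Remainder}\label{sub:rem}

\begin{lemma}\label{lem:rem}
Suppose that we work in whitened coordinates, $M$ is invertible and $\theta\le1/100$. Then, for an absolute constant $C_2$:
\begin{itemize}
\item {\bf Part 1.} $\|\Psi(Z)\|_{\rm out}\le C_2\tau$ for all complex $Z$ with $\|Z\|_{\rm in}\le3$.
\item {\bf Part 2.} $\|\Psi(Z)-\Psi(Z')\|_{\rm out}\le C_2\tau\|Z-Z'\|_{\rm in}$ whenever $\|Z\|_{\rm in},\|Z'\|_{\rm in}\le2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Adding a constant to a row does not change its softmax. So we may take the logits to be $A=A_0+A_1$, where
\begin{align*}
A_0:=\one(M\bar z+\beta)^\top Z_c,\qquad A_1:=(MZ_c)^\top Z_c.
\end{align*}
Then $F(Z)=ZJ+Z_cS(A)^\top/n$ and $\Phi(Z)=ZJ+Z_cA^\top/n$. Since $Z_c\one=0$, we have $\Psi(Z)=Z_c(E_0+E_1)^\top/n$, where
\begin{align*}
E_0:=S(A_0)-\one\one^\top-A_0,\qquad E_1:=S(A)-S(A_0)-A_1.
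\end{align*}
For $u\in[0,1]$, Fact~\ref{fac:schur} and Eq.~\eqref{eq:theta} give
\begin{align*}
\|A_0+uA_1\|_s\le(6r\|M\|+\|\beta\|)\cdot3r\le18\theta<1/4.
\end{align*}
Write $S_u:=S(A_0+uA_1)=\one\one^\top+\Delta_u$. By Lemma~\ref{lem:S}, $\|\Delta_u\|_s=O(\theta)$.

The matrix $E_0$ has identical rows, and its entries are $O(\theta)$. Since $\|Z_c\|\le3\sqrt n$, the matrix $Z_cE_0^\top/n$ has identical columns of norm $O(\theta)$. It contributes $O(\theta)$ to $|\Psi(Z)|_m$ and nothing to $|\Psi(Z)|_c$.

For $E_1$, Lemma~\ref{lem:S} and $A_1J=0$ give
\begin{align*}
E_1=\int_0^1\Big(\Delta_u\circ A_1-S_u\circ\big((\Delta_u\circ A_1)J\big)\Big)\,\d u.
\end{align*}
Right multiplication by $J$ increases neither the operator norm nor the norm of a row. The entrywise product with a matrix increases each of these by at most a factor equal to its multiplier norm. Hence
\begin{align*}
\|E_1\|\le O(\theta)\|A_1\|\le O(\theta\|M\|n),\qquad
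\|e_i^\top E_1\|\le O(\theta)\|e_i^\top A_1\|\le O(\theta\|M\|r\sqrt n).
\end{align*}
So $Z_cE_1^\top/n$ has operator norm $O(\theta\|M\|\sqrt n)$ and column norms $O(\theta\|M\|r)$. Both of its seminorms are therefore $O(\theta\|M\|)$. Altogether,
\begin{align*}
\|\Psi(Z)\|_{\rm out}=O(\lambda\theta\|M\|/\sigma)+O(\theta)=O(\tau).
\end{align*}

{\bf Proof of Part 2.} Let $\|Z\|_{\rm in}\le2$ and $\|H\|_{\rm in}=1$. The map $w\mapsto\Psi(Z+wH)$ is holomorphic near the closed unit disk, and on that disk it is bounded by $C_2\tau$. Cauchy's estimate gives $\|\d\Psi(Z)[H]\|_{\rm out}\le C_2\tau$. Now integrate along the segment from $Z$ to $Z'$.
\end{proof}

\section{Final Results}\label{sec:final}

\subsection{The Regularized Problem}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper:informal}]\label{thm:upper}
Suppose that
\begin{itemize}
\item Assumption~\ref{ass:bounded} holds, and $B\in\R^{n\times d}$ is arbitrary;
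\item $\gamma>0$ and $\gamma\ge\min\{3\Lambda\|B\|_F,\ 6\Lambda\nu+36\Lambda^2R^2\}$.
\end{itemize}
Then $L_\gamma$ has a unique minimizer $X^*$ over $\K$. For every $\epsilon\in(0,1)$, the Gauss--Newton iteration from $X_0=0$ gives $\|X_T-X^*\|_F\le\epsilon$ after $T=\lceil\log_2(2R/\epsilon)\rceil$ steps. Each step takes time polynomial in $n$, $d$ and $\log(2+R+\|B\|_F+\gamma+1/\gamma+1/\epsilon)$.
\end{theorem}
\begin{proof}
We have $\sqrt{\OPT}\le\sqrt{L_\gamma(0)}=\|B\|_F$ and $\sqrt{\OPT}\le\nu+\sqrt\gamma R$. If $\gamma\ge6\Lambda\nu+36\Lambda^2R^2$, then both $3\Lambda\nu$ and $3\Lambda R\sqrt\gamma$ are at most $\gamma/2$. So in either case $\gamma\ge3\Lambda\sqrt{\OPT}$. By Lemma~\ref{lem:gn}, the exact iterates from $0$ converge to every minimizer. Hence the minimizer is unique.

It suffices to compute each step as a point of $\K$ within $\delta:=\min\{\epsilon,r_0\}/4$ of $X^+$. The iterates then stay within $r_0$ of $X^*$, and $\|X_T-X^*\|_F\le2^{-T}R+2\delta\le\epsilon$.

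In vectorized form, a step minimizes $\|Ax-y\|^2+\gamma\|x\|^2$ over $\|x\|\le R$. Its solution is $x(s)=(A^\top A+(\gamma+s)I)^{-1}A^\top y$ for the least $s\ge0$ with $\|x(s)\|\le R$. The norm $\|x(s)\|$ is nonincreasing in $s$, so bisection finds $x$ to accuracy $\delta$ in the stated time. By strong convexity, polynomially many bits of $A$ and $y$ are enough.
\end{proof}

The two cases of Theorem~\ref{thm:upper:informal} follow from $\|B\|_F\le\sqrt{nd}\,R$ and from $\nu=0$, respectively.

\begin{theorem}[Formal version of Theorem~\ref{thm:lower:informal}]\label{thm:lower}
Fix $R\ge1$ and a rational $\eta>0$. Given rational $W,V,B$ of Frobenius norm at most $1$, it is NP-hard to find a matrix within Frobenius distance $n^{-3-\eta}$ of a minimizer of $L_\gamma$ over $\K$. This holds in each of the following settings.
\begin{itemize}
\item {\bf Part 1.} $\gamma=n^{-2-\eta}$, and $B=\Att(X^\circ)$ for some $X^\circ$ with $\|X^\circ\|_F\le1$. In this setting all unconstrained minimizers lie in $\K$.
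\item {\bf Part 2.} $\gamma\in[0,n^{-2-\eta}]$ is any prescribed, efficiently computable function of $n$, and $\nu\le1/n$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the instance and notation of Section~\ref{sec:hard}. Let $\gamma_0:=n^{-2-\eta}$, and take $n$ to be a power of two for which $\sqrt{\gamma_0}$ is rational. For Part 1, let $\omega=\zeta^{-4}\poly$ be an integer that is at least $\rho_0$ and at least the norm bound of Lemma~\ref{lem:real}. For Part 2, let $\omega:=\rho_0$. Set
\begin{align*}
\xi:=\rho_0\sqrt{\gamma_0}/\omega,\qquad W:=\omega^2W_0,\qquad V:=\xi\omega V_0,\qquad B:=\xi B_0.
\end{align*}
By the choice of $\zeta$, and then of $n$,
\begin{align*}
\|W\|_F\le\zeta^2\poly\le1,\qquad\|V\|_F\le n^{-\eta/2}t^{-2}\poly\le1,\qquad\|B\|_F\le n^{-1-\eta/2}\poly\le1/n.
\end{align*}
The instance has size polynomial in $m$, and
\begin{align*}
L_\gamma(X)=\xi^2\Big(\cost(\omega X)+\frac\gamma{\gamma_0}\cdot\frac{\|\omega X\|_F^2}{\rho_0^2}\Big).
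\end{align*}

We check the promises. In Part 1, Lemma~\ref{lem:real} supplies $X^\circ$. Since $L_\gamma(X^\circ)\le\gamma$, every unconstrained minimizer has norm at most $1$. In Part 2, $\nu\le\|B\|_F\le1/n$.

If the formula is satisfiable, Lemma~\ref{lem:complete} gives $\OPT\le(2r+1)\xi^2\le3r\xi^2$. Suppose it is not, and let $X\in\K$. If $\|\omega X\|_F\le\rho$, then $L_\gamma(X)>4r\xi^2$ by Lemma~\ref{lem:sound}. In Part 2 this covers all of $\K$. In Part 1, if $\|\omega X\|_F>\rho$, then the penalty alone exceeds $\xi^2\rho^2/\rho_0^2\ge4r\xi^2$. So in both parts $\OPT>4r\xi^2$.

Finally, $\Att(0)=0$ and $\|\d\Att(0)\|\le1$. By Lemma~\ref{lem:curv}, $L_\gamma$ is therefore $O_R(1)$-Lipschitz on $\K$. Given a point within $n^{-3-\eta}$ of a minimizer, project it onto $\K$ and evaluate $L_\gamma$. This determines $\OPT$ up to $O_R(n^{-3-\eta})$. For $n\ge\omega^4$ we have $\xi^2\ge n^{-2.5-\eta}$, so this decides the formula.
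\end{proof}

\subsection{Exact Recovery}

\begin{theorem}[Formal version of Theorem~\ref{thm:exact:informal}, first half]\label{thm:exact}
There are absolute constants $c,C>0$ with $Cc\le1/2$ such that the following holds. Suppose that
\begin{itemize}
\item $V$ is invertible and $B=\Att(X^\circ)$;
\item $X^\circ$ is nondegenerate and $\tau=\theta\kappa(1+\log\kappa)\le c$;
\item the tolerance satisfies $\delta\le c/\kappa$.
\end{itemize}
Then the algorithm of Definition~\ref{def:alg} is well defined, and
\begin{align*}
\|X_T-X^\circ\|_F\le\big(2(C\tau)^T+4C\kappa\delta\big)\|X^\circ\|_F.
\end{align*}
Each round costs $O(n^2d+nd^2+d^3\log((2+D)/\delta))$ operations. Here $D$ is the largest value of $|\log s|$ over the nonzero eigenvalues $s$ of $X^\circ\Pi X^{\circ\top}/n$. In particular, $\Att$ is injective on the set of nondegenerate inputs with $\tau\le c$.
\end{theorem}
\begin{proof}
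Work in whitened coordinates. The observed matrix is $Y=F(Z^\circ)=\Phi(Z^\circ)+\Psi(Z^\circ)$. By Lemma~\ref{lem:rem}, $\|Y-\Phi(Z^\circ)\|_{\rm out}\le C_2\tau\le c_1$ when $c$ is small. Part 1 of Lemma~\ref{lem:inverse} gives $\Sigma(Y)\succ0$. So the columns of $V^{-\top}B^\top$ have the same affine hull as the true tokens, and Step 1 of the algorithm finds it.

Put $Z_0:=0$. Since $\Psi(0)=0$, the rule $Y_{t+1}=Y-\Psi(Z_t)$ also holds for $t=0$. Let $\epsilon_t:=\|Z_t-Z^\circ\|_{\rm in}$, so that $\epsilon_0=1$. If $\epsilon_t\le1$, then
\begin{align*}
\|Y_{t+1}-\Phi(Z^\circ)\|_{\rm out}=\|\Psi(Z^\circ)-\Psi(Z_t)\|_{\rm out}\le C_2\tau\epsilon_t\le c_1,
\end{align*}
where the second step is Part 2 of Lemma~\ref{lem:rem}. By Lemma~\ref{lem:inverse}, round $t+1$ is well defined, and for an absolute constant $C$,
\begin{align*}
\epsilon_{t+1}\le C\tau\epsilon_t+C\kappa\delta\le1.
\end{align*}
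By induction, $\epsilon_T\le(C\tau)^T+2C\kappa\delta$. Returning to the original coordinates,
\begin{align*}
\|X_T-X^\circ\|_F\le\|U\|_F\|Z_T-Z^\circ\|\le\frac{\|X^\circ\Pi\|_F}{\sqrt n}\cdot2\sqrt n\,\epsilon_T,
\end{align*}
where the second step uses $X^\circ\Pi=UZ^\circ$, $Z^\circ Z^{\circ\top}=nI$ and $\|H\|\le\sqrt n(|H|_c+|H|_m)$. This is the claimed error bound.

In the orthonormal coordinates that the algorithm uses, $d_T(I,\Sigma_\Gamma)\le D+\log2$. So Step 2(a) takes $O(\log((2+D)/\delta))$ iterations, each of cost $O(d^3)$. Step 2(b) splits as in Eq.~\eqref{eq:split}, and Step 2(c) evaluates attention once.

For injectivity, suppose two such inputs have the same output. Then $X_T$ converges to both as $T\to\infty$ and $\delta\to0$, so they are equal.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:exact:informal}, second half]\label{thm:collision}
Let $n=3$, $d=2$ and $V=I$. There is a family of matrices $W$ and of nondegenerate inputs $X\ne X'$ such that
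\begin{itemize}
\item $\Att(X)=\Att(X')$, and $X$ and $X'$ have the same $\theta$ and $\kappa$;
\item along the family, $\kappa\to\infty$ and $\theta\kappa=O(1)$.
\end{itemize}
Hence, for all $c,\eta>0$, the condition $\theta\kappa^{1-\eta}\le c$ does not suffice for recovery.
\end{theorem}
\begin{proof}
For $u>2$, define $a,b>0$ by $e^{b(u+u^2)}=u/2$ and $\cosh a=e^{b(1+u)^2}$. Let
\begin{align*}
W:=\begin{pmatrix}a&0\\0&-b\end{pmatrix},\qquad
X:=\begin{pmatrix}1&-1&0\\1&1&-u\end{pmatrix},\qquad
X':=\begin{pmatrix}1&0\\0&-1\end{pmatrix}X.
\end{align*}
The two inputs have the same logits and the same first row. Up to sign and normalization, the second output coordinate is $2e^{-b}\cosh a-ue^{bu}$ for the first two tokens, and $2e^{bu}-ue^{-bu^2}$ for the third. Both vanish by the choice of $a$ and $b$. So $\Att(X)=\Att(X')$.

The rows of $X\Pi$ are $(1,-1,0)$ and $\frac{1+u}3(1,1,-2)$. They are orthogonal, so the nonzero singular values of $\Pi G\Pi$ are $2a$ and $\frac23b(1+u)^2$. As $u\downarrow2$, we have $b\to0$ and $a^2\sim18b$. Hence $\kappa=\Theta(1/a)$, while $\theta\le2\|G\|=O(a)$.
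\end{proof}

\end{document}
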